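\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathrm{T}}
\def\calL{\mathcal{L}}
\def\calF{\mathcal{F}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\s{\mathbf{s}}
\def\br{\mathbf{r}}
\def\bv{\mathbf{v}}
\def\bmu{\boldsymbol{\mu}}
\def\flow{f_{\mathrm{low}}}

\title{Exact and tuning-free direct search\\ for decentralized blackbox optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized blackbox optimization, agents on a network minimize a sum of functions that they can evaluate but not differentiate. Bergou, Diouane, Kungurtsev and Royer introduced direct-search methods for this problem. Their main theorem gives a subsequence along which the gradient of a penalty function vanishes. It requires a prescribed decay of the stepsizes, has no rate, and gives neither consensus nor stationarity for the original problem.

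We add a multiplier and a local stepsize safeguard to their method, and prove that the consensus error and the gradient of the original objective are both square summable. A restarted version needs no Lipschitz constant and no global information on the network. It reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ rounds, even with one poll per round. With $n$ random polls per round in dimension $n$, it uses $O(n\epsilon^{-2})$ evaluations per agent in expectation, the optimal order for a fixed network.
\end{abstract}

\section{Introduction}

In decentralized optimization, each agent of a network holds one term of a sum and communicates only with its neighbors. Since every agent has its own copy of the variables, an algorithm has two tasks. The copies must come to agree, and they must approach stationarity for the whole sum. Gradient methods achieve both by correcting the basic consensus iteration, for instance with multipliers~\cite{proxpda,extra}.

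For blackbox functions, the usual approach replaces gradients by finite differences~\cite{zone,tang,yi}. In dimension $n$, Tang, Zhang and Li~\cite[Theorem 3]{tang} reach accuracy $\epsilon$ with $O(n\epsilon^{-2})$ evaluations per agent. Their stepsize is chosen from the Lipschitz constant and the spectral gap of the network, and their Remark~6 leaves open the removal of the latter dependence. Tuning-free methods are known when gradients are available, for example in the convex~\cite{cks} and stochastic nonconvex~\cite{lcmh} settings. Fasiku and Tang~\cite{fasiku} combine a two-level ADMM with derivative-free trust-region solves of prescribed, increasing accuracy.

Direct search~\cite{klt} estimates no gradient. On a single machine it needs no problem constant and takes $O(\epsilon^{-2})$ iterations~\cite{vicente}, or $O(n\epsilon^{-2})$ evaluations with random directions~\cite{grvz}. The only decentralized analysis that we know is due to Bergou, Diouane, Kungurtsev and Royer~\cite{bdkr}. Their method \texttt{DDS-L} approaches stationarity for a penalty function along a subsequence, but need not reach consensus. Their method \texttt{DDS-F} reaches consensus, but has no stationarity guarantee. Neither result has a rate, and both confine the stepsizes between two vanishing sequences.

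This paper shows that the guarantees of centralized direct search carry over to networks, under the assumptions on the functions, the network and the directions made in~\cite{bdkr}.
\begin{itemize}
\item For \texttt{DDS-L} with a quadratic forcing function and a new, locally computed stepsize rule, the lower limit becomes a limit with an $O(\epsilon^{-2})$ complexity bound (Theorem~\ref{th:penalty}). Here the penalty function must be bounded below. Section~\ref{sec:penalty} shows that the theorem of~\cite{bdkr} also needs such a hypothesis.
\item With a multiplier and suitable fixed parameters, the method reaches exact consensus and stationarity at the same rate (Theorem~\ref{th:exact}). One poll between two exchanges is enough.
\item Our main result, Theorem~\ref{th:main}, gives these conclusions with no condition on any parameter. The agents do not know the Lipschitz constants, the optimality gap, the accuracy, or the size or spectral gap of the network. To our knowledge, this is the first $O(n\epsilon^{-2})$ bound of this kind for a decentralized derivative-free method on nonconvex problems.
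\end{itemize}

Several ingredients are borrowed. The local test comes from~\cite{bdkr}, and the augmented Lagrangian is used as a potential as in~\cite{proxpda}. Direct search was combined with multipliers by Lewis and Torczon~\cite{lt}, who solve each subproblem to a tolerance. Random polling comes from~\cite{grvz}. The restarts are a doubling argument, similar to switching in adaptive control~\cite{fb}. What is new is the stepsize safeguard, the resulting estimate for direct search on a moving function (Lemma~\ref{lem:track}), and a multiplier analysis that imposes no accuracy test on the local searches.

Section~\ref{sec:background} gives the setting and Section~\ref{sec:algos} the algorithms. Section~\ref{sec:cv} proves convergence. Section~\ref{sec:cost} compares complexity bounds, and Section~\ref{sec:conc} concludes.

\paragraph{Notations}
Norms are Euclidean. Bold letters denote stacked vectors $\x=[x_i]_{i=1}^m\in\R^{mn}$, on which an $m\times m$ matrix acts blockwise. We set $A=\frac1m\mathbf 1\mathbf 1^\T$, $\bar x=\frac1m\sum_i x_i$ and $\x_\perp=\x-A\x$. We write $p\lesssim q$ when $p\le Cq$ for a numerical constant $C$, independent of all data and parameters.

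\section{Background on decentralized optimization}
\label{sec:background}

We consider $m\ge2$ agents on a connected undirected graph, and the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n} f(x):=\sum_{i=1}^m f_i(x),
\end{equation}
where only agent $i$ can evaluate $f_i$. We set $F(\x)=\sum_i f_i(x_i)$. The following hypotheses are all made in~\cite{bdkr}.

\begin{assumption}\label{as:lip}
Each $f_i$ has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

\begin{assumption}\label{as:low}
The sum satisfies $f\ge\flow$ for some $\flow\in\R$.
\end{assumption}

\begin{assumption}\label{as:W}
The mixing matrix $W=[w_{ij}]$ is symmetric and nonnegative, with $w_{ij}>0$ exactly when $i$ and $j$ are equal or adjacent. It satisfies $W\mathbf 1=\mathbf 1$, and its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$.
\end{assumption}

Let $Q=(I-W)/4$ and $\delta=(1-\lambda_2)/4$. Then
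\begin{equation}\label{eq:Q}
Q=Q^\T,\qquad Q\mathbf 1=0,\qquad\text{the other $m-1$ eigenvalues of $Q$ lie in }[\delta,\tfrac12].
\end{equation}
In particular,
\begin{equation}\label{eq:gap}
\delta\|\x_\perp\|^2\le\x^\T Q\x\le\delta^{-1}\|Q\x\|^2 .
\end{equation}
We measure stationarity and consensus together by
\[
S(\x):=\frac1m\|\nabla f(\bar x)\|^2+L^2\sum_{i=1}^m\|x_i-\bar x\|^2,
\]
and call $\x$ an \emph{$\epsilon$-solution} if $S(\x)\le\epsilon^2$. All agents start from the same point $x^0$, and we set $\Delta=f(x^0)-\flow$.

\subsection{Penalty function and its limitations}
\label{sec:penalty}

The method \texttt{DDS-L} works with the penalty function
\[
\calL(\x;\eta)=F(\x)+\frac1{2\eta}\x^\T(I-W)\x,\qquad\eta>0.
\]
Agent $i$ accepts a step of length $\alpha$ if it lowers $\calL$ by $\rho(\alpha)$ with the other copies held fixed, where $\rho$ is a forcing function. Suppose that the stepsizes lie in $[\alpha^k_{\min},\alpha^k_{\max}]$, with $\sum_k(\alpha^k_{\max})^2<\infty$ and $\sum_k\rho(\alpha^k_{\min})=\infty$. Theorem~4.1 of~\cite{bdkr} states that
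\begin{equation}\label{eq:old}
\liminf_{k\to\infty}\|\nabla\calL(\x^k;\eta)\|=0 .
\end{equation}

A stationary point of $\calL$ satisfies $(I-W)\x=-\eta\nabla F(\x)$. Its copies therefore agree only if all the $f_i$ have a common stationary point.

The proof of~\eqref{eq:old} also uses a lower bound on $\calL$, which Assumption~\ref{as:low} does not provide. Take $n=1$, $m=2$, $W=A$, $\eta=1/4$ and
\[
f_1(x)=x^2+x,\qquad f_2(x)=-\tfrac12x^2-x .
\]
Then $f(x)=x^2/2$, and the three assumptions hold. However,
\[
\nabla\calL(\x;\eta)=(4x_1-2x_2+1,\ -2x_1+x_2-1)
\]
has inner product $-1$ with $(1,2)$ at every point, so~\eqref{eq:old} fails for every sequence. The statement should be read with the extra hypothesis $\inf\calL>-\infty$. Our exact methods do not need it.

\subsection{Augmented Lagrangian}

For $\gamma>0$ and a multiplier $\bmu$ with $A\bmu=0$, define
\[
\Phi(\x,\bmu)=\gamma F(\x)+\bmu^\T\x+\tfrac12\x^\T Q\x=\gamma\calL(\x;4\gamma)+\bmu^\T\x .
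\]
If $\nabla_\x\Phi=0$ and $Q\x=0$, then the copies agree on a stationary point of $f$. We will show that both quantities are square summable.

\section{Decentralized direct-search frameworks}
\label{sec:algos}

\subsection{Algorithm based on augmented Lagrangian decrease}

At iteration $k$, agent $i$ applies direct search to
\begin{equation}\label{eq:phi}
\varphi_i^k(y)=\gamma f_i(y)+\tfrac12\|y-z_i^k\|^2,\qquad \z^k=\x^k-Q\x^k-\bmu^k .
\end{equation}
It computes the \emph{center} $z_i^k$ from its own data and the copies of its neighbors.

\begin{algo}[Decentralized direct search with multipliers, \texttt{DDS-M}]\label{alg:M}
\mbox{}\\
\textbf{Inputs:} $x^0$, $\gamma>0$, $\beta\in[0,1]$, $a>0$, an integer $\tau\ge1$, and poll sets $\{D_{i,t}\}_{t\ge0}$.\\
Set $x_i^0=z_i^0=x^0$, $\mu_i^0=0$ and $\alpha_i=\gamma a$. For $k=0,1,\dots$, each agent $i$ does the following.
\begin{enumerate}
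\item Set $y=x_i^k$. For $t=k\tau,\dots,(k+1)\tau-1$, test the directions $d\in D_{i,t}$ in order for
\begin{equation}\label{eq:test}
\varphi_i^k(y+\alpha_i d)\le\varphi_i^k(y)-\tfrac12\alpha_i^2 .
\end{equation}
At the first direction that passes, set $y\leftarrow y+\alpha_id$, double $\alpha_i$, and end poll $t$ as \emph{successful}. If none passes, halve $\alpha_i$. After the $\tau$ polls, set $x_i^{k+1}=y$.
\item Exchange $x_i^{k+1}$ with the neighbors. Set $\mu_i^{k+1}=\mu_i^k+\beta(Q\x^k)_i$ and compute $z_i^{k+1}$ by~\eqref{eq:phi}.
\item While $\alpha_i<\|z_i^{k+1}-z_i^k\|$, double $\alpha_i$.
\end{enumerate}
\end{algo}

Step~3 is the safeguard. An agent close to the minimizer of its local function shrinks its stepsize geometrically, and could then be very slow to react when its neighbors move. The safeguard prevents this by keeping the stepsize above the displacement of the center. It replaces the sequences $\alpha^k_{\min}$ and $\alpha^k_{\max}$ of~\cite{bdkr}.

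When $\beta=0$ and $\tau=1$, expanding the squares shows that~\eqref{eq:test} is the test of \texttt{DDS-L}, with $\eta=4\gamma$ and the forcing function $\rho_i(\alpha)=(7+w_{ii})\alpha^2/(8\gamma)$ for agent $i$.

\subsection{Algorithm based on restarts}

Exact convergence of Algorithm~\ref{alg:M} will require small enough $\gamma$ and $\beta$. Our second method finds suitable values by itself. Let \emph{run $\ell$} denote Algorithm~\ref{alg:M} started from $x^0$ with
\[
\gamma=\beta=2^{-\ell},\qquad a=1,
\]
and with its own poll sets. Let $y_{i,t}$ and $\alpha_{i,t}$ be the point and stepsize of agent $i$ at the start of poll $t$, and let $I_k=\{k\tau,\dots,(k+1)\tau-1\}$. The \emph{activity} of agent $i$ at iteration $k$ is
\[
h_i^k=\sum_{t\in I_k}\Big(\alpha_{i,t}^2+\frac1\tau\|y_{i,t}-x_i^k\|^2\Big)+\beta\sum_jw_{ij}\|x_i^k-x_j^k\|^2 .
\]

\begin{algo}[Decentralized direct search with restarts, \texttt{DDS-R}]\label{alg:R}
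\mbox{}\\
\textbf{Inputs:} $x^0$, any integer $\tau\ge1$, and poll sets.\\
Each agent $i$ initializes run $0$, with level $\ell_i=0$ and a counter equal to $0$. In each round it does the following.
\begin{enumerate}
\item[(a)] Unless it is waiting to finish an iteration, it performs Step~1 of the next iteration $k$ of run $\ell_i$ and adds $h_i^k$ to its counter. If the counter exceeds $1$, it discards the new iterate and increases $\ell_i$ by one.
\item[(b)] It sends $\ell_i$ and its new iterate, if any, to its neighbors, and stores their messages. It replaces $\ell_i$ by the maximum of $\ell_i$ and the levels received.
\item[(c)] If $\ell_i$ changed in this round, it resets its counter and initializes run $\ell_i$. Otherwise it makes the updates of Steps~2 and~3, provided that all neighbors have sent their iterates for this iteration of this run. If some have not, it waits.
\end{enumerate}
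\end{algo}

A round costs each agent at most $\tau$ polls and one exchange. The only network data used by agent $i$ are its own weights $w_{ij}$.

\section{Convergence results}
\label{sec:cv}

\subsection{Generic assumptions and estimates}

\begin{assumption}\label{as:poll}
The poll sets are mutually independent, possibly deterministic, finite ordered sets of unit vectors. There is $\kappa\in(0,1]$ such that each poll set $D$ and each $v\in\R^n$ satisfy
\[
\mathbb P\Big(\max_{d\in D}d^\T v\ge\kappa\|v\|\Big)\ge\frac{31}{32}.
\]
\end{assumption}

This covers the $\kappa$-descent sets of~\cite{bdkr}, for which the event always holds. An example is $[I\ {-I}]$, with $\kappa=1/\sqrt n$. For $\kappa$-descent sets, our bounds apply to every fixed sequence of ordered sets. They therefore hold without expectations, however the sets and the accepted directions are chosen.

The assumption also covers \emph{random pairs} $\{d,-d\}$ with $d$ uniform on the sphere~\cite{grvz}, for $\kappa=1/(32\sqrt n)$. Indeed $\mathbb P(|d_1|<\kappa)\le\kappa\sqrt n$. This is immediate for $n\le2$, and for $n\ge3$ the density of $d_1$ is at most $\sqrt{n/(2\pi)}$.

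Assumptions~\ref{as:lip}--\ref{as:W} and~\ref{as:poll} are in force from now on, except in Corollary~\ref{cor:local}. We set
\[
M=1+\gamma L,\qquad\theta=\min\{1,\tau\kappa^2\},\qquad G^2=\sum_{i=1}^m\Big(a^2+\frac{\|\nabla f_i(x^0)\|^4}{a^2}\Big).
\]
Each $\nabla\varphi_i^k$ is $M$-Lipschitz, and $G^2\ge2\|\nabla F(\x^0)\|^2$.

Consider Algorithm~\ref{alg:M}. For $t\in I_k$, define:
\begin{itemize}
\item $\psi_{i,t}=\|\nabla\varphi_i^k(y_{i,t})\|$;
\item $\sigma_{i,t}=1$ if poll $t$ of agent $i$ is successful, and $\sigma_{i,t}=0$ otherwise;
\item $\zeta_{i,t}=\|z_i^{k+1}-z_i^k\|$ if $t$ is the last index of $I_k$, and $\zeta_{i,t}=0$ otherwise.
\end{itemize}
Let $\calF_t$ be generated by the poll sets of all agents with index less than $t$. Then $\alpha_{i,t}$, $y_{i,t}$ and the current centers are $\calF_t$-measurable. Over a finite horizon, all these quantities and $1/\alpha_{i,t}$ have deterministic bounds. Hence all finite sums below have finite expectation.

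The first two lemmas concern a single agent, and we drop its index $i$.

\begin{lemma}\label{lem:steps}
For every $T\ge1$,
\[
\sum_{t<T}\alpha_t^2\lesssim\gamma^2a^2+\sum_{t<T}(\sigma_t\alpha_t^2+\zeta_t^2).
\]
\end{lemma}

\begin{proof}
Let $\alpha_t'$ be $2\alpha_t$ after a success and $\alpha_t/2$ otherwise. Step~3 gives
\begin{equation}\label{eq:alpha}
\max\{\alpha_t',\zeta_t\}\le\alpha_{t+1}\le\max\{\alpha_t',2\zeta_t\}.
\end{equation}
Thus $\alpha_{t+1}^2\le\frac14\alpha_t^2+4\sigma_t\alpha_t^2+4\zeta_t^2$. Sum over $t$ and use $\alpha_0=\gamma a$.
\end{proof}

The classical bound on the gradient in terms of the stepsize holds at unsuccessful polls~\cite[Lemma 4.1]{bdkr}. The safeguard extends it, in the mean-square sense, to all polls, however the center moves.

\begin{lemma}\label{lem:track}
Let $T$ be a stopping time for $(\calF_t)$, possibly infinite. For every $\gamma>0$,
\[
\E\sum_{t<T}\psi_t^2\lesssim\frac{M^2}{\kappa^2}\Big(\frac{\gamma^2\|\nabla f_i(x^0)\|^4}{a^2}+\E\sum_{t<T}\alpha_t^2\Big).
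\]
\end{lemma}

\begin{proof}
Set $u_t=\kappa\psi_t/M$ and $V_t=u_t^4/\alpha_t^2$. From one poll to the next, the point moves by $\sigma_t\alpha_t$ and the center by $\zeta_t$. Hence $\psi_{t+1}\le\psi_t+M\sigma_t\alpha_t+\zeta_t$, and~\eqref{eq:alpha} gives
\[
u_{t+1}\le u_t+\sigma_t\alpha_t+\zeta_t\le u_t+\tfrac32\alpha_{t+1}.
\]
By convexity, $(p+q)^4\le(5/4)^3p^4+5^3q^4$. Therefore
\begin{equation}\label{eq:V}
V_{t+1}\le2V_t\frac{\alpha_t^2}{\alpha_{t+1}^2}+633\,\alpha_{t+1}^2 .
\end{equation}
The ratio $\alpha_t^2/\alpha_{t+1}^2$ is always at most $4$, and is at most $1/4$ after a success.

Suppose that $u_t\ge\alpha_t$, and let $\varphi$ be the current local function. Given $\calF_t$, with probability at least $31/32$ the poll set contains some $d$ with $d^\T\nabla\varphi(y_t)\le-\kappa\psi_t$. For this direction,
\[
\varphi(y_t+\alpha_td)-\varphi(y_t)\le-M\alpha_tu_t+\tfrac M2\alpha_t^2\le-\tfrac12\alpha_t^2 ,
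\]
so the poll is successful. The conditional mean of the ratio is then at most $\frac14+\frac4{32}=\frac38$. If instead $u_t<\alpha_t$, then $V_t\le\alpha_t^2$. In both cases,
\begin{equation}\label{eq:V2}
\E\Big[2V_t\frac{\alpha_t^2}{\alpha_{t+1}^2}\,\Big|\,\calF_t\Big]\le\tfrac34V_t+8\alpha_t^2 .
\end{equation}

Assume first that $T$ is bounded. Since $\{t+1<T\}\subseteq\{t<T\}\in\calF_t$, relations~\eqref{eq:V} and~\eqref{eq:V2} yield
\[
\E\sum_{t<T}V_t\le V_0+\tfrac34\,\E\sum_{t<T}V_t+641\,\E\sum_{t<T}\alpha_t^2 .
\]
The claim follows from $V_0\le\gamma^2\|\nabla f_i(x^0)\|^4/a^2$ and $2u_t^2\le V_t+\alpha_t^2$. For general $T$, truncate and use monotone convergence.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:M} (\texttt{DDS-M})}

Let $\s^k=\x^{k+1}-\x^k$, $\Phi_k=\Phi(\x^k,\bmu^k)$ and
\[
\br^k=\nabla_\x\Phi(\x^k,\bmu^k)=\gamma\nabla F(\x^k)+Q\x^k+\bmu^k .
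\]
Then $r_i^k=\nabla\varphi_i^k(x_i^k)$, and $A\bmu^k=0$ because $AQ=0$. With sums taken over all agents $i$ and all $t\in I_k$, define
\begin{align*}
N_k&=\|\s^k\|^2+\sum\sigma_{i,t}\alpha_{i,t}^2, & H_k&=\sum\alpha_{i,t}^2,\\
\Psi_k&=\frac1\tau\sum\psi_{i,t}^2, & R_k&=\frac1\tau\sum\|y_{i,t}-x_i^k\|^2 .
\end{align*}
We have $\z^{k+1}-\z^k=(I-Q)\s^k-\beta Q\x^k$ and $\beta\le1$. Summing Lemmas~\ref{lem:steps} and~\ref{lem:track} over the agents thus gives, for every $K\ge1$,
\begin{align}
\sum_{k<K}H_k&\lesssim\gamma^2G^2+\sum_{k<K}\big(N_k+\beta\|Q\x^k\|^2\big),\label{eq:H}\\
\E\sum_{k<K}\Psi_k&\lesssim\frac{M^2}\theta\Big(\gamma^2G^2+\E\sum_{k<K}H_k\Big).\label{eq:Psi}
\end{align}

We first show that the simultaneous local decreases add up.

\begin{lemma}\label{lem:descent}
For every $k$, we have $\Phi_{k+1}-\Phi_k\le-\frac18N_k+\frac{2\beta}\delta\|Q\x^k\|^2$.
\end{lemma}

\begin{proof}
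Adding~\eqref{eq:test} over all successful polls of iteration $k$ gives
\[
\gamma\big(F(\x^{k+1})-F(\x^k)\big)+(Q\x^k+\bmu^k)^\T\s^k+\tfrac12\|\s^k\|^2\le-\tfrac12\sum\sigma_{i,t}\alpha_{i,t}^2 .
\]
The difference $\Phi(\x^{k+1},\bmu^k)-\Phi_k$ is the left-hand side with $\frac12\|\s^k\|^2$ replaced by $\frac12(\s^k)^\T Q\s^k\le\frac14\|\s^k\|^2$. It is thus at most $-N_k/4$. By~\eqref{eq:gap}, the multiplier update then changes $\Phi$ by
\[
\beta(Q\x^k)^\T(\x^k+\s^k)\le\Big(\frac\beta\delta+2\beta^2\Big)\|Q\x^k\|^2+\tfrac18\|\s^k\|^2 .
\]
We conclude with $2\beta\le2\le1/\delta$.
\end{proof}

Without multipliers, this already strengthens~\eqref{eq:old}.

\begin{theorem}\label{th:penalty}
Let $\beta=0$, $\tau=1$ and $\gamma>0$. Suppose that $\Delta_\calL:=f(x^0)-\inf\calL(\cdot;4\gamma)$ is finite. Then
\[
\E\sum_{k=0}^\infty\|\nabla\calL(\x^k;4\gamma)\|^2\lesssim\frac{(1+\gamma L)^2}{\kappa^2}\Big(\frac{\Delta_\calL}\gamma+G^2\Big).
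\]
\end{theorem}

\begin{proof}
Here $\Phi_k=\gamma\calL(\x^k;4\gamma)$, $\Psi_k=\gamma^2\|\nabla\calL(\x^k;4\gamma)\|^2$ and $\theta=\kappa^2$. Lemma~\ref{lem:descent} gives $\sum_kN_k\le8\gamma\Delta_\calL$. Apply~\eqref{eq:H} and~\eqref{eq:Psi}.
\end{proof}

We return to problem~\eqref{eq:pb}. The next lemma relates $S$ to the local searches.

\begin{lemma}\label{lem:res}
For every $k$ and every $\gamma>0$,
\begin{equation}\label{eq:res}
S(\x^k)\le\frac2{\gamma^2}\|\br^k\|^2+3L^2\|\x^k_\perp\|^2,\qquad\|\br^k\|^2\le2\Psi_k+2M^2R_k .
\end{equation}
If $\gamma L\le1/2$, then also $R_k\le2\|\s^k\|^2+32\Psi_k$.
\end{lemma}

\begin{proof}
Since $A\br^k=\gamma A\nabla F(\x^k)$,
\[
m^{-1/2}\|\nabla f(\bar x^k)\|=\|A\nabla F(A\x^k)\|\le\gamma^{-1}\|\br^k\|+L\|\x^k_\perp\| .
\]
This gives the first inequality. For the second, note that $\|r_i^k\|\le\psi_{i,t}+M\|y_{i,t}-x_i^k\|$ for all $t\in I_k$. Square, average over $t$ and sum over $i$.

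If $\gamma L\le1/2$, then $\varphi_i^k$ is $\frac12$-strongly convex. For $t\in I_k$ and $e=x_i^{k+1}-y_{i,t}$, we get
\[
0\ge\varphi_i^k(x_i^{k+1})-\varphi_i^k(y_{i,t})\ge-\psi_{i,t}\|e\|+\tfrac14\|e\|^2 .
\]
Hence $\|y_{i,t}-x_i^k\|\le\|s_i^k\|+4\psi_{i,t}$, which gives the last claim.
\end{proof}

It remains to control the increase in Lemma~\ref{lem:descent} and to bound $\Phi$ from below. Both depend on the multiplier error
\[
\bv^k=\gamma\nabla F(\x^k)+\bmu^k=\br^k-Q\x^k .
\]

\begin{lemma}\label{lem:mult}
Let $\beta\in(0,1]$ and $K\ge1$. Then
\begin{equation}\label{eq:mult}
\|\bv^K\|^2+\beta\sum_{k<K}\|Q\x^k\|^2\le\gamma^2G^2+6\beta\sum_{k<K}\|\br^k\|^2+\frac{4\gamma^2L^2}\beta\sum_{k<K}\|\s^k\|^2 .
\end{equation}
If $\gamma L\le\delta/2$, then $\Phi_K\ge\gamma f(\bar x^K)-\|\bv^K\|^2/\delta$.
\end{lemma}

\begin{proof}
Since $Q\x^k=\br^k-\bv^k$, the multiplier update reads
\[
\bv^{k+1}=(1-\beta)\bv^k+\beta\Big(\br^k+\frac\gamma\beta\big(\nabla F(\x^{k+1})-\nabla F(\x^k)\big)\Big).
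\]
By convexity of the squared norm,
\[
\|\bv^{k+1}\|^2\le(1-\beta)\|\bv^k\|^2+2\beta\|\br^k\|^2+\frac{2\gamma^2L^2}\beta\|\s^k\|^2 .
\]
Summing gives
\[
\|\bv^K\|^2+\beta\sum_{k<K}\|\bv^k\|^2\le\|\bv^0\|^2+2\beta\sum_{k<K}\|\br^k\|^2+\frac{2\gamma^2L^2}\beta\sum_{k<K}\|\s^k\|^2 .
\]
Now~\eqref{eq:mult} follows from $\|Q\x^k\|^2\le2\|\bv^k\|^2+2\|\br^k\|^2$ and $2\|\bv^0\|^2\le\gamma^2G^2$.

For the second claim, smoothness gives $F(\x)\ge f(\bar x)+\nabla F(\x)^\T\x_\perp-\frac L2\|\x_\perp\|^2$. Together with $A\bmu^K=0$ and~\eqref{eq:gap}, this yields
\[
\Phi_K\ge\gamma f(\bar x^K)+(\bv^K)^\T\x_\perp^K+\tfrac\delta4\|\x_\perp^K\|^2\ge\gamma f(\bar x^K)-\|\bv^K\|^2/\delta .\qedhere
\]
\end{proof}

We now combine these estimates. Fix $K\ge1$. Let $N,H,\Psi,R,Y$ be the expected sums over $k<K$ of $N_k,H_k,\Psi_k,R_k,\|\br^k\|^2$, respectively. Let $Z$ be the expectation of the left-hand side of~\eqref{eq:mult}.

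\begin{proposition}\label{prop:stab}
There are numerical constants $c_0\in(0,\frac12]$ and $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
0<\beta\le c_0\theta\delta\qquad\text{and}\qquad\gamma^2L^2\le c_0\beta\delta ,
\end{equation}
and let $\Lambda=\Delta+\gamma G^2/\delta$. Then, for every $K\ge1$,
\[
N+H+R+Y\lesssim\frac{\gamma\Lambda}\theta,\qquad Z\lesssim\delta\gamma\Lambda,\qquad\E f(\bar x^K)\le f(x^0)+C_0\frac{\gamma G^2}\delta .
\]
\end{proposition}

\begin{proof}
The implied constants below do not depend on $c_0\in(0,\frac12]$. Condition~\eqref{eq:cond} gives $\gamma L\le c_0\delta\le\delta/2$. Thus $M\le2$, and all parts of Lemmas~\ref{lem:res} and~\ref{lem:mult} apply. By~\eqref{eq:H}, \eqref{eq:Psi} and Lemma~\ref{lem:res},
\begin{equation}\label{eq:loop}
H+\Psi+R+Y\lesssim\theta^{-1}(\gamma^2G^2+N+Z).
\end{equation}
Substituting in~\eqref{eq:mult} and using~\eqref{eq:cond}, we obtain $Z\lesssim\gamma^2G^2+c_0\delta(N+Z)$. For small enough $c_0$, the term in $Z$ can be moved to the left, so
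\begin{equation}\label{eq:Z}
Z\lesssim\gamma^2G^2+c_0\delta N .
\end{equation}
Next, sum Lemma~\ref{lem:descent} over $k<K$. With $\Phi_0=\gamma f(x^0)$ and the lower bound on $\Phi_K$, this gives
\[
\tfrac18N+\gamma\,\E f(\bar x^K)\le\gamma f(x^0)+2Z/\delta .
\]
By~\eqref{eq:Z}, after decreasing $c_0$ if necessary, $2Z/\delta\le C_0\gamma^2G^2/\delta+N/16$. Therefore
\[
\tfrac1{16}N+\gamma\,\E f(\bar x^K)\le\gamma f(x^0)+C_0\gamma^2G^2/\delta .
\]
This proves the last claim, and shows that $N\lesssim\gamma\Lambda$. The other claims follow from~\eqref{eq:Z}, \eqref{eq:loop} and $\gamma^2G^2\le\delta\gamma\Lambda$.
\end{proof}

\begin{theorem}\label{th:exact}
Let $\tau\ge1$, and suppose that~\eqref{eq:cond} holds. Then Algorithm~\ref{alg:M} satisfies
\[
\E\sum_{k=0}^\infty S(\x^k)\lesssim\frac1\theta\Big(\frac\Delta\gamma+\frac{G^2}\delta\Big).
\]
In particular, $\nabla f(\bar x^k)\to0$ and $x_i^k-\bar x^k\to0$ for every $i$, almost surely.
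\end{theorem}

\begin{proof}
By~\eqref{eq:res}, \eqref{eq:gap}, \eqref{eq:cond} and Proposition~\ref{prop:stab},
\[
\E\sum_{k<K}S(\x^k)\le\frac{2Y}{\gamma^2}+\frac{3L^2Z}{\beta\delta^2}\le\frac{2Y}{\gamma^2}+\frac{3Z}{\gamma^2\delta}\lesssim\frac\Lambda{\theta\gamma}.
\]
Let $K\to\infty$.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:R} (\texttt{DDS-R})}

The agents cannot check~\eqref{eq:cond}, and they do not need to. A run with small enough parameters is unlikely to be abandoned. Conversely, a run that is never abandoned drives $S$ to zero, whether or not~\eqref{eq:cond} holds. With $G$ computed for $a=1$, set
\[
\Gamma=\frac1\theta\Big(\frac{1+L^2}\delta+\Delta+G^2\Big)\ge2 .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:lip}--\ref{as:W} and~\ref{as:poll} hold, and let $\tau\ge1$ be arbitrary. Let $\x(\nu)$ be the vector of local copies at the start of round $\nu$ of Algorithm~\ref{alg:R}.
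\begin{enumerate}
\item[(i)] Almost surely, there are finitely many restarts and $\sum_\nu S(\x(\nu))<\infty$. In particular, for all $i$ and $j$,
\[
\lim_{\nu\to\infty}\|\nabla f(x_i(\nu))\|=0\qquad\text{and}\qquad\lim_{\nu\to\infty}\|x_i(\nu)-x_j(\nu)\|=0 .
\]
\item[(ii)] For every $\epsilon>0$,
\[
\E\,\#\{\nu:S(\x(\nu))>\epsilon^2\}\lesssim\frac{m\Gamma^2}{\theta\epsilon^2}+m\log\Gamma .
\]
\end{enumerate}
For $\kappa$-descent sets, both statements hold deterministically.
\end{theorem}

\begin{proof}
Regard each run $\ell$ as an infinite execution of Algorithm~\ref{alg:M}, with iterates $\x^{\ell,k}$. These executions are independent. Let $K_\ell\le\infty$ be the first $k$ such that $\sum_{k'\le k}h_i^{k'}>1$ for some agent $i$. Level $\ell$ is reached only if $K_0,\dots,K_{\ell-1}$ are finite. Since $\sum_{i,j}w_{ij}\|x_i-x_j\|^2=8\x^\T Q\x$, every run satisfies
\begin{equation}\label{eq:act}
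\sum_ih_i^k=H_k+R_k+8\beta(\x^k)^\T Q\x^k .
\end{equation}

\emph{Step 1: high levels are rarely abandoned.}
Let $\ell_*$ be the least integer with $2^{\ell_*}\ge C_1\Gamma$, where $C_1\ge1/c_0$ is a numerical constant. For $\ell\ge\ell_*$, the values $\gamma=\beta=2^{-\ell}$ satisfy~\eqref{eq:cond}, and $\Lambda\le\Delta+G^2$. By~\eqref{eq:act}, \eqref{eq:gap} and Proposition~\ref{prop:stab}, for every $K$,
\[
\E\sum_{k<K}\sum_ih_i^k\le H+R+\frac{8Z}\delta\lesssim2^{-\ell}\Gamma .
\]
For large enough $C_1$, Markov's inequality gives $\mathbb P(K_\ell<\infty)\le1/8$. Level $\ell_*+j$ is therefore reached with probability at most $8^{-j}$. The expected number of levels reached is at most $\ell_*+2\lesssim\log\Gamma$.

\emph{Step 2: a bound valid at every level.}
Fix any $\ell\ge0$. By~\eqref{eq:act}, \eqref{eq:gap} and the definition of $K_\ell$,
\[
\sum_{k<K_\ell}R_k\le m,\qquad\sum_{k<K_\ell}\|\x_\perp^{\ell,k}\|^2\le\frac m{8\beta\delta}.
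\]
Let $T_i$ be the first $t$ with $\sum_{t'\le t}\alpha_{i,t'}^2>1$. This is a stopping time, because $\alpha_{i,t}$ is $\calF_t$-measurable. Moreover, $T_i\ge\tau K_\ell$ and $\sum_{t<T_i}\alpha_{i,t}^2\le1$. Applying Lemma~\ref{lem:track} to each agent gives
\[
\E\sum_{k<K_\ell}\Psi_k\lesssim\frac{M^2}\theta(\gamma^2G^2+m).
\]
We insert these three bounds in~\eqref{eq:res}. Since $M^2\lesssim1+4^{-\ell}L^2$, and since $L^2/\delta$ and $G^2$ are at most $\Gamma$,
\begin{equation}\label{eq:cert}
\E\sum_{k<K_\ell}S(\x^{\ell,k})\lesssim\frac{M^2}\theta(G^2+4^\ell m)+\frac{2^\ell L^2m}\delta\lesssim\frac m\theta\big(4^\ell+2^\ell\Gamma+4^{-\ell}\Gamma^2\big).
\end{equation}
The event that $K_0,\dots,K_{\ell-1}$ are finite is independent of run $\ell$. By Step~1, its probability is at most $\min\{1,8^{\ell_*-\ell}\}$. As $2^{\ell_*}\lesssim\Gamma$, summing the geometric series yields
\begin{equation}\label{eq:total}
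\E\sum_{\ell\text{ reached}}\ \sum_{k<K_\ell}S(\x^{\ell,k})\lesssim\frac{m\Gamma^2}\theta .
\end{equation}

\emph{Step 3: from iterations to rounds.}
Let $\nu_\ell\le\infty$ be the first round that starts with some agent at level $\ell$. Consider a round $\nu$ with $\nu_\ell+2m\le\nu<\nu_{\ell+1}$. Levels spread by one edge per round, so every agent has begun run $\ell$ by round $\nu_\ell+m$. Let $p_i(k)$ be the round in which agent $i$ performs Step~1 of iteration $k$ of this run. Until a higher level appears, $p_i(k+1)=1+\max\{p_j(k):w_{ij}>0\}$. By induction,
\[
p_i(k)=k+\max\{p_j(0):\operatorname{dist}(i,j)\le k\}.
\]
For $k\ge m$, this equals $k+p$ for all agents, where $p=\max_jp_j(0)\le\nu_\ell+m$. Hence $\x(\nu)=\x^{\ell,\nu-p}$. Also $\nu-p\le K_\ell$, since otherwise level $\ell+1$ would have appeared before round $\nu$.

Thus, apart from at most $2m+1$ rounds per level reached, the values $S(\x(\nu))$ are distinct terms of the sum in~\eqref{eq:total}. Together with Step~1, this proves (ii) and the summability in (i). The limits follow because $\nabla f$ is Lipschitz.
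\end{proof}

Theorem~\ref{th:main} covers the example of Section~\ref{sec:penalty}. The restarts also allow us to drop global smoothness, which fails for many nonlinear least-squares problems.

\begin{corollary}\label{cor:local}
Let Assumption~\ref{as:W} hold, and use $\kappa$-descent sets. Suppose that each $\nabla f_i$ is locally Lipschitz and that $f(x)\to\infty$ as $\|x\|\to\infty$. In Algorithm~\ref{alg:R}(a), let agent $i$ also abandon its run when $\|x_i^{k+1}-x^0\|>2^{\ell_i}$. Then there are finitely many restarts, and
\[
\sum_\nu\big(\|\nabla f(\bar x(\nu))\|^2+\|\x_\perp(\nu)\|^2\big)<\infty .
\]
\end{corollary}

\begin{proof}
Let $B_\varrho$ be a ball with center $x^0$ and radius $\varrho$, outside which $f>f(x^0)+1$. Multiply every $f_i$ by a smooth, compactly supported function equal to $1$ on $B_{\varrho+1}$. The resulting functions $\tilde f_i$ satisfy Assumptions~\ref{as:lip} and~\ref{as:low}.

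Consider run $\ell$ on the $\tilde f_i$, as $\ell\to\infty$ with all other data fixed. Proposition~\ref{prop:stab} gives $N+H+R+Y=O(2^{-\ell})$, uniformly in $K$. Then~\eqref{eq:mult} gives $Z=O(4^{-\ell})$, so $\sum_k\|\x^k_\perp\|^2=O(2^{-\ell})$ by~\eqref{eq:gap}. For large $\ell$, the total activity is thus below $1$. Moreover, $\bar x^{k+1}$ and all points evaluated at iteration $k$ lie within distance $1$ of $\bar x^k$. The last claim of Proposition~\ref{prop:stab} also gives $\sum_i\tilde f_i(\bar x^k)\le f(x^0)+1$ for all $k$.

If $\bar x^k\in B_\varrho$, then $\bar x^{k+1}\in B_{\varrho+1}$. Hence $f(\bar x^{k+1})\le f(x^0)+1$, and so $\bar x^{k+1}\in B_\varrho$. By induction, the run stays in $B_{\varrho+1}$ and coincides with the run on the $f_i$. It is not abandoned if also $2^\ell>\varrho+1$. There is therefore a final level.

At the final level, the two restart tests keep all evaluated points bounded. The run thus coincides with a run on functions cut off outside a large ball, with $K_\ell=\infty$. Inequality~\eqref{eq:cert} for these functions and Step~3 above complete the proof.
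\end{proof}

\section{Complexity results}
\label{sec:cost}

With random pairs and $\tau=n$, we have $\theta=2^{-10}$, and a round costs $O(n)$ evaluations per agent. By Theorem~\ref{th:main}, \texttt{DDS-R} then reaches an $\epsilon$-solution after
\[
O\big(nm\Gamma^2\epsilon^{-2}+nm\log\Gamma\big)
\]
expected evaluations per agent, where $\Gamma$ has no explicit dependence on $n$. The constants improve when $L$ and $\delta$ are known.

\begin{corollary}\label{cor:tuned}
Let $J=(L\Delta+G^2)/\epsilon^2$. Run Algorithm~\ref{alg:M} with random pairs, $\tau=n$, $\beta=c_0\theta\delta$ and $\gamma=c_0\delta\sqrt\theta/L$.
\begin{enumerate}
\item[(i)] In expectation, an $\epsilon$-solution is reached within $O(J/\delta)$ exchanges and $O(nJ/\delta)$ evaluations per agent.
\item[(ii)] If $Q$ is replaced by a suitable polynomial in $Q$, and $\delta$ by $1/6$ in the parameters, these bounds become $O(J/\sqrt\delta)$ exchanges and $O(nJ)$ evaluations per agent.
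\end{enumerate}
\end{corollary}

\begin{proof}
The parameters satisfy~\eqref{eq:cond}. Theorem~\ref{th:exact} gives $\E\sum_kS(\x^k)\lesssim(L\Delta+G^2)/\delta$, which proves (i).

For (ii) we use Chebyshev acceleration, as in~\cite{scaman}. Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q=\lceil1/(2\sqrt\delta)\rceil$, and set
\[
P(\lambda)=\mathcal T_q\Big(\frac{1+2\delta-4\lambda}{1-2\delta}\Big)\Big/\mathcal T_q\Big(\frac{1+2\delta}{1-2\delta}\Big).
\]
The denominator is at least $1+4q^2\delta\ge2$. So $P(0)=1$ and $|P|\le1/2$ on $[\delta,1/2]$. The matrix $(I-P(Q))/3$ thus satisfies~\eqref{eq:Q} with $1/6$ in place of $\delta$, and applying it takes $q$ exchanges. The proof of Theorem~\ref{th:exact} uses no property of $Q$ other than~\eqref{eq:Q}.
\end{proof}

The following table shows the dependence on $n$, $\delta$ and $\epsilon$, for positive semidefinite $W$. It hides $m$, $L$, $\Delta$ and $G$, on which the bound for \texttt{DDS-R} depends more strongly than the others.

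\begin{center}\small
\begin{tabular}{llccc}
\hline
Method & Guarantee & Needs $L,\delta$ & Evaluations & Exchanges\\
\hline
\texttt{DDS-L}~\cite{bdkr} & penalty function only & no & no rate & no rate\\
\texttt{DDS-F}~\cite{bdkr} & consensus only & no & no rate & no rate\\
Finite differences~\cite{tang} & $\epsilon$-solution & yes & $n\delta^{-2}\epsilon^{-2}$ & $\delta^{-2}\epsilon^{-2}$\\
\texttt{DDS-M} & $\epsilon$-solution & yes & $n\delta^{-1}\epsilon^{-2}$ & $\delta^{-1}\epsilon^{-2}$\\
\texttt{DDS-M}, Chebyshev & $\epsilon$-solution & yes & $n\epsilon^{-2}$ & $\delta^{-1/2}\epsilon^{-2}$\\
\texttt{DDS-R} & $\epsilon$-solution & no & $n\delta^{-2}\epsilon^{-2}$ & $\delta^{-2}\epsilon^{-2}$\\
\hline
\end{tabular}
\end{center}

Chebyshev acceleration also applies to finite-difference methods. Corollary~\ref{cor:tuned}(ii) shows that direct search attains the same orders as they would.

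For a single function, let $E=L\Delta/\epsilon^2$ exceed a numerical constant, and let $n$ exceed a constant multiple of $E\log(2+E)$. Then every randomized method needs $\Omega(nE)$ function values to find a point with gradient norm at most $\epsilon$~\cite{xia}; see also~\cite{peng}. Taking all $f_i$ equal shows that the order $n\epsilon^{-2}$ cannot be improved on a fixed network. The order $\delta^{-1/2}\epsilon^{-2}$ is that of the communication lower bound proved in~\cite{sunhong} for a class of first-order methods. We make no optimality claim in $m$.

\section{Conclusion}
\label{sec:conc}

A multiplier, a stepsize safeguard and a local restart test turn \texttt{DDS-L} into a method for the original problem. It reaches consensus and stationarity along the whole sequence, needs no problem or network constant, and has the optimal order in $n$ and $\epsilon$.

The tuning-free bound is quadratic in $\Gamma$ and has an extra factor $m$. We do not know whether the bounds of Corollary~\ref{cor:tuned} can be attained without tuning, or whether a restart can keep the current iterates. The numerical constants have not been optimized, and the methods have not been tested numerically.

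\end{document}
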